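\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\pa}{pa}

\title{Classifying the Locally Private Mechanisms\\ with an Exact Maximum Likelihood Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under local differential privacy (LDP), a server sees only randomized reports and must reconstruct the distribution of the values behind them.
The Maximum Likelihood Estimate (MLE) of this distribution is usually approximated by iteration.
For Randomized Response (RR) on $K$ categories, it is known to be unique and given by a formula that can be evaluated in $O(K\log K)$ time.
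This paper extends that theorem to every mechanism for which it can hold.
We determine all finite, identifiable, pure LDP mechanisms whose MLE is a piecewise rational function of the observed histogram.
They form five explicit families, together with an exceptional class for $K=4$.
For each of them we compute an exact MLE in $O(K\log K)$ operations.
For every other mechanism, no bounded number of arithmetic operations and comparisons is enough.
In particular, for $K\ge3$, RR is essentially the only mechanism with such a formula that treats all categories alike.
\end{abstract}

\section{Introduction}

In local differential privacy (LDP)~\cite{DJW13}, each user randomizes their own value before sending it, and the collector estimates the distribution of the true values from the noisy reports.
The basic example is Randomized Response (RR)~\cite{War65,KBR16}.
Deployed systems also use unary encoding, local hashing and repeated reports~\cite{EPK14,WBLJ17}.

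For any mechanism, the Maximum Likelihood Estimate (MLE) can be approached by the Iterative Bayesian Update (IBU)~\cite{AA01,EP20}.
For RR, iteration is unnecessary.
Pinz\'on et al.~\cite[Theorem~1]{PEM26} prove that its MLE is unique and equals a thresholding formula, which also appears in~\cite{KBR16}, and they evaluate this formula in $O(K\log K)$ time.
They propose extending the analysis to other LDP protocols, especially longitudinal ones.

Our objective is to find exactly how far such an extension can go.
The RR formula uses only the four arithmetic operations and comparisons, and this is what we mean by a formula.
We place no restriction on the privacy level, on the finite number of outputs, or on the symmetry of the mechanism.
Table~\ref{tab} summarizes the answer.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Mechanisms} & \textbf{MLE} & \textbf{Reference}\\
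\hline
Any & Limit of IBU & \cite{AA01,EP20}\\
RR & Exact, $O(K\log K)$ & \cite{KBR16,PEM26}\\
Threshold questions & Exact, by isotonic regression & \cite{LHK24}\\
\hline
Five families, containing both & Exact, $O(K\log K)$ & Theorem~\ref{thm:main}\\
Exceptional class, $K=4$ & Exact, $O(1)$ & Theorem~\ref{thm:main}\\
All others & No formula exists & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{The MLE of identifiable LDP mechanisms with $K$ inputs. Costs are counted after equivalent outputs have been pooled.}
\label{tab}
\end{table}

Our results are the following.
\begin{enumerate}
\item We give exact $O(K\log K)$ formulas for the MLE of five families of mechanisms. RR is the simplest member of the first family, and Theorem~1 of~\cite{PEM26} is recovered as a special case.
\item We prove that the list is complete, apart from a class with $K=4$ that we also characterize and solve. For $K\ne4$, membership can be decided by looking at the inputs three at a time.
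\item We deduce that RR is essentially the only symmetric mechanism with a formula. This excludes unary encoding, local hashing, subset selection and longitudinal RR.
\end{enumerate}

\section{Preliminaries}

\subsection{Problem formulation}

Each user holds a value in $[K]=\{1,\dots,K\}$, $K\ge2$, drawn from an unknown distribution in $\Delta=\{\theta\in\R^K:\theta\ge0,\ \sum_x\theta_x=1\}$.
A \emph{mechanism} is a row-stochastic $K\times L$ matrix $C$, where $C_{xy}$ is the probability of reporting $y$ on input $x$.
The reports follow the distribution $\theta C$, and the collector observes their normalized histogram $\phi$.
We assume that $C$ is \emph{identifiable}, that is, of rank $K$.
Otherwise, no amount of data determines $\theta$ in general.

We write $\one$ for the all-ones vector, $e_x$ for a unit vector, and $[y\ge x]$ for the indicator of $y\ge x$.
We abbreviate $S\sm\{x\}$ to $S\sm x$.

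\subsection{LDP and the RR mechanism}

A mechanism is $\epsilon$-LDP if $C_{xy}\le e^\epsilon C_{zy}$ for all $x,z,y$.
Once outputs that never occur are deleted, this holds for some finite $\epsilon$ exactly when all entries of $C$ are positive.
We assume this throughout.
RR is the $K\times K$ mechanism with $p$ on the diagonal and $q=(1-p)/(K-1)$ elsewhere.
Usually $p>q$, but we allow $p<q$ too.

\subsection{Patterns and the reduced form}

A report affects the likelihood only through its column of $C$, up to scale.
For $S\subseteq[K]$, a \emph{pattern on $S$} is a column of $C$, or the vector $\one$, restricted to $S$ and taken up to a positive factor.
Let $n_S$ be the number of patterns on $S$.
The non-constant patterns are called \emph{informative}.
Two informative patterns are \emph{complementary} if some positive combination of them is constant.

\begin{definition}
A set $S$ of at least two inputs is \emph{simplicial} if it has exactly $|S|$ informative patterns.
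It is \emph{cubical} if its informative patterns split into $|S|-1$ complementary pairs.
\end{definition}

For example, a pair $\{x,z\}$ is simplicial when the ratio $C_{xy}/C_{zy}$ takes just two values other than $1$.

The \emph{reduced form} of $C$ is obtained by deleting constant columns, adding up proportional columns, and renormalizing.
If the same is done to $\phi$, the set of MLEs does not change.
(If no report remains, every $\theta$ is an MLE.)

\section{Estimators Based on Likelihood}

An MLE is a maximizer over $\Delta$ of
\[
\ell_\phi(\theta)=\sum_y\phi_y\log(\theta C)_y .
\]
This function is concave and satisfies $\sum_x\theta_x\,\partial_x\ell_\phi(\theta)=1$.
Hence $\theta\in\Delta$ is an MLE if and only if
\begin{equation}\label{eq:kkt}
\partial_x\ell_\phi(\theta)=\sum_y\frac{C_{xy}\phi_y}{(\theta C)_y}\le1\quad\text{for all $x$, with equality if }\theta_x>0 .
\end{equation}
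When $\phi>0$, the concavity is strict and the MLE $\hat\theta(\phi)$ is unique.

\begin{definition}\label{def:formula}
A mechanism \emph{has an MLE formula} if there are finitely many rational maps with real coefficients such that, at every histogram $\phi$ with positive rational entries, one of them is defined and equals $\hat\theta(\phi)$.
\end{definition}

This covers every algorithm that uses a bounded number of arithmetic operations and comparisons, even if the bound and the constants depend arbitrarily on $C$.

Besides RR, the closest positive result we know is that of Liu, Hu and Kong~\cite{LHK24}.
They estimate a distribution function from randomized answers to threshold questions by constrained isotonic regression.
Our threshold family is a finite version of their design, and its formula should be credited to them and to the classical work~\cite{ABE55}.
Our other formulas also rest on the known link between likelihood and isotonic regression~\cite{BB72,RWD88}, combined with the rescaling step of~\cite{KBR16,PEM26}.
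Pastore and Gastpar~\cite{PG21} treat the MLE of a general square mechanism as a convex program.

In algebraic statistics, Huh~\cite{Huh14} and Duarte, Marigliano and Sturmfels~\cite{DMS21} characterize the models whose MLE is a single rational map.
For linear models, the critical points of the likelihood correspond to the bounded regions of a hyperplane arrangement~\cite{Var95,CHKS06}, and we borrow this idea in Lemma~\ref{lem:region}.
Alexandr~\cite{Ale21} studies the data sets with a given MLE when the model is a polytope.
In our problem the constraints $\theta\ge0$ are active, so the MLE has to be rational on all faces of $\Delta$ simultaneously.
We know of no earlier classification under this requirement.

\section{Formulas for the MLE}\label{sec:formulas}

We first describe the five families and their estimators, and then state the classification.

An \emph{isotonic regression} of data $d$ with weights $w\ge0$ is a minimizer of $\sum_iw_i(r_i-d_i)^2$ under given constraints $r_i\le r_j$.
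Suppose the constraints are the edges of a rooted forest on $n$ vertices, all directed toward the roots or all away from them.
Then the regression can be computed exactly in $O(n\log n)$ operations, and in $O(n)$ for a path~\cite{PX99}.
Vertices of weight zero can be skipped and filled in monotonically afterwards.
Let $\clip(t;a,b)=\min(b,\max(a,t))$.
Below, $\pi$ is a vector of positive parameters.

\paragraph{Forest mechanisms.}
Take a rooted forest on $[K]$.
Let $D_x$ consist of $x$ and its descendants, and let $\pa(x)$ be the parent of $x$, with $\pa(x)=0$ for roots.
Put $\pi(D_x)=\sum_{y\in D_x}\pi_y$ and $\gamma=1-\sum_y\pi_y$.
Assume that $\gamma\neq0$ and that $\pi(D_x)+\gamma>0$ for all $x$.
The mechanism is
\[
C_{xy}=\begin{cases}\pi_y+\gamma\,\pi_y/\pi(D_x)&\text{if }y\in D_x,\\ \pi_y&\text{otherwise.}\end{cases}
\]
Let $r$ be the isotonic regression of $(\phi_y/\pi_y)_y$ with weights $\pi$.
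It is required to be nondecreasing from parent to child if $\gamma>0$, and nonincreasing if $\gamma<0$.
The estimator is
\begin{equation}\label{eq:forest}
\rho_y=\begin{cases}\max(1,c\,r_y)&\text{if }\gamma>0,\\ \min(1,c\,r_y)&\text{if }\gamma<0,\end{cases}
\qquad
\theta_x=\frac{\pi(D_x)}{\gamma}\,(\rho_x-\rho_{\pa(x)}),
\end{equation}
where $\rho_0=1$ and $c>0$ solves $\sum_y\pi_y\rho_y=1$.
If $\gamma<0$ and $\phi$ vanishes on some $D_x$, return $e_x$ instead.

RR is the forest without edges with $\pi_y=q$.
There $\gamma=p-q$, and \eqref{eq:forest} becomes $\theta_x=\max(0,c\phi_x-q)/(p-q)$, the formula of~\cite{KBR16,PEM26}.

\paragraph{Cycle mechanisms.}
For $b>1$, let $C_{xy}=\pi_y\,b^{[y\ge x]}/Z_x$ for $x,y\in[K]$, where $Z_x$ normalizes row $x$.
Extend the indices by $\phi_{y+K}=\phi_y$ and $\pi_{y+K}=\pi_y/b$.
Let $r_1\le\dots\le r_{3K}$ be the isotonic regression of $(\phi_y/\pi_y)_{y=1}^{3K}$ with weights $\pi$.
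The estimator is
\begin{equation}\label{eq:cycle}
\rho_y=r_{K+y}/b\quad(y\in[K]),\qquad \theta_x=\frac{Z_x(\rho_x-\rho_{x-1})}{b-1},
\end{equation}
where $\rho_0=\rho_K/b$.

\paragraph{Ramp mechanisms.}
For $b>1$ with $b\sum_{y<K}\pi_y<1$, let $C_{xy}=\pi_y\,b^{[y\ge x]}$ for $y<K$, and let output $K$ take the remaining probability.
Let $r_1\le\dots\le r_{K-1}$ be the isotonic regression of $(\phi_y/\pi_y)_{y<K}$ with weights $\pi$.
The estimator is
\begin{equation}\label{eq:ramp}
\rho_y=\clip(c\,r_y;1,b)\quad(1\le y<K),\qquad\theta_x=\frac{\rho_x-\rho_{x-1}}{b-1},
\end{equation}
where $\rho_0=1$, $\rho_K=b$, and $c>0$ solves $c\phi_K+\sum_{y<K}\pi_y\rho_y=1$.
If $\phi_K=0$, return $e_1$ instead.

\medskip
In the last two families, the user draws a question $j\in[K-1]$ with probability $\pi_j$ and reports it with a noisy sign:
\begin{equation}\label{eq:binary}
C_{x,(j,\pm)}=\pi_j\,\frac{1\pm u_j(x)}2 .
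\end{equation}
Put $w_j=\phi_{j,+}+\phi_{j,-}$ and $d_j=(\phi_{j,+}-\phi_{j,-})/w_j$, with $d_j=0$ if $w_j=0$.
The regressions below use the weights $w$.

\paragraph{Threshold mechanisms.}
For $-1<a<b<1$, let $u_j(x)=b$ if $x\le j$ and $u_j(x)=a$ otherwise.
Let $r_1\le\dots\le r_{K-1}$ be an isotonic regression of $d$.
The estimator is
\begin{equation}\label{eq:threshold}
v_j=\clip(r_j;a,b),\qquad\theta_x=\frac{v_x-v_{x-1}}{b-a},
\end{equation}
where $v_0=a$ and $v_K=b$.

\paragraph{Folded mechanisms.}
For $0<b<1$ and $2\le m<K$, let $u_j(x)$ be $b$ if $x\le j$, $-b$ if $j<x\le m$, and $0$ otherwise.
Let $r_1\le\dots\le r_{m-1}$ be an isotonic regression of $(d_1,\dots,d_{m-1})$.
Let $s$ be an isotonic regression of $(|r_1|,\dots,|r_{m-1}|,d_m,\dots,d_{K-1})$ under the constraints $s_i\le s_m$ for $i<m$ and $s_m\le\dots\le s_{K-1}$.
The estimator is
\begin{equation}\label{eq:folded}
v_j=\begin{cases}\clip(s_j;0,b)&\text{if }j\ge m,\\ \clip(r_j;-v_m,v_m)&\text{if }j<m,\end{cases}
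\quad
\theta_x=\begin{cases}\frac{v_x-v_{x-1}}{2b}&\text{if }x\le m,\\[2pt] \frac{v_x-v_{x-1}}{b}&\text{if }x>m,\end{cases}
\end{equation}
where $v_0=-v_m$ and $v_K=b$.

\begin{algorithm}[t]
\caption{Exact MLE for the five families.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\phi$, and the family and parameters of the reduced form.
\State Discard uninformative reports, pool equivalent ones, and renormalize.
\State Return the prescribed $e_x$ in the two degenerate cases above.
\State Compute the isotonic regression $r$, and also $s$ in the folded case.
\State For a forest or ramp, find $c$ by sorting the breakpoints of its equation.
\State \Return $\theta$ from \eqref{eq:forest}, \eqref{eq:cycle}, \eqref{eq:ramp}, \eqref{eq:threshold} or \eqref{eq:folded}.
\end{algorithmic}
\end{algorithm}

\medskip
Algorithm~\ref{alg} collects these steps.
One more class is needed.
A mechanism with $K=4$ is \emph{exceptional} if $[4]$ and all pairs are simplicial, every triple is simplicial or cubical, and both kinds of triple occur.
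An example has the rows $\frac18(2,2,2,2)$, $\frac18(3,3,1,1)$, $\frac18(3,1,3,1)$ and $\frac18(3,1,1,3)$.

\begin{theorem}\label{thm:main}
For an identifiable LDP mechanism with $K$ inputs and $L$ outputs, the following are equivalent.
\begin{enumerate}
\item[(a)] It has an MLE formula.
\item[(b)] Up to relabeling, its reduced form is a forest, cycle, ramp, threshold or folded mechanism, or it is exceptional.
\item[(c)] An exact MLE can be computed for every histogram with $O(L+K\log K)$ arithmetic operations and comparisons, the implied constant being absolute.
\end{enumerate}
If $K\ne4$, they are also equivalent to:
\begin{enumerate}
\item[(d)] All pairs of inputs are simplicial, and the triples of inputs are either all simplicial or all cubical.
\end{enumerate}
For the five families, Algorithm~\ref{alg} returns an MLE for every $\phi$.
This MLE is unique if $\phi>0$.
For cycles and for forests with $\gamma>0$, it is unique for every $\phi$.
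\end{theorem}

\begin{proof}[Proof sketch]
Sections~\ref{app:formulas} and~\ref{app:class} of the Supplementary Material contain the full proof.

In each family, a change of variables turns $\theta\ge0$ into constraints on one or two coordinates at a time.
The optimality conditions then coincide with those of a least squares problem, which gives the formulas (Theorem~\ref{thm:formulas}).

Conversely, every face of $\Delta$ contains the MLE for an open set of histograms.
If a formula exists, the hyperplanes on which an output has probability zero must therefore cut out only one bounded region in the affine hull of each face (Lemma~\ref{lem:region}).
This forces every triple to be simplicial or cubical (Lemma~\ref{lem:small}), and the two kinds can coexist only when $K=4$ (Lemmas~\ref{lem:four} and~\ref{lem:five}).
When only one kind occurs, the constraints $\theta_x\ge0$ are the edges of a graph.
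That graph has five possible shapes, one for each family (Lemmas~\ref{lem:simplicial}--\ref{lem:allcubical}).
\end{proof}

As an application, call a mechanism \emph{symmetric} if its set of patterns on $[K]$ is invariant under permutations of the inputs.

\begin{theorem}\label{thm:sym}
For $K\ge3$, a symmetric mechanism has an MLE formula if and only if its reduced form is RR.
\end{theorem}
\begin{proof}
See Section~\ref{app:sym} of the Supplementary Material.
\end{proof}

\section{Theoretical Comparison}

We now apply the classification to common protocols, with $K\ge3$.
The statements concern the likelihood of the full reports, not surrogates that treat the counts of different categories as independent.

\subsection{Encoding and hashing}

In unary encoding, and in local hashing with a uniformly random hash function~\cite{WBLJ17}, every nonempty proper set $A\subset[K]$ gives a pattern $\one+(e^\epsilon-1)\one_A$.
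In subset selection~\cite{YB18} with subsets of size $k$, every $A$ of size $k$ does.
These mechanisms are symmetric and have more than $K$ informative patterns, provided $2\le k\le K-2$ in the last case.
By Theorem~\ref{thm:sym}, none has an MLE formula at any $\epsilon>0$.

\subsection{Longitudinal protocols}

Suppose a user memoizes one RR output and then sends $t\ge2$ independent RR randomizations of it, with $p>q$ at both stages.
This mechanism is symmetric.
The constant sequences give $K$ informative patterns, each with a single entry above its minimum.
The sequence $(1,\dots,1,2)$ gives a pattern with two such entries.
So the formula is lost as soon as a second report is linked to the first.

\subsection{Geometric noise}

The truncated geometric mechanism~\cite{GRS09} has patterns $(\alpha^{|x-y|})_x$ with $0<\alpha<1$.
For $K=3$ it satisfies condition~(d).
For $K\ge4$ the pair $\{1,4\}$ has four informative patterns, so there is no formula.

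\section{Conclusion}

We determined all finite identifiable LDP mechanisms whose MLE is piecewise rational.
Whenever a formula exists, it can be evaluated within the $O(K\log K)$ bound known for RR.
For the other mechanisms, no fixed number of arithmetic steps and comparisons gives the exact MLE.

The classification does not cover channels with zero entries, which arise under approximate privacy, or formulas that extract roots.
It also does not compare the statistical accuracy of the five families at a fixed privacy level.

\begin{thebibliography}{WBLJ17}\small
\bibitem[AA01]{AA01} D. Agrawal and C. C. Aggarwal. On the design and quantification of privacy preserving data mining algorithms. \emph{PODS}, 2001.
\bibitem[ABE+55]{ABE55} M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid and E. Silverman. An empirical distribution function for sampling with incomplete information. \emph{Ann. Math. Statist.} 26, 1955.
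\bibitem[Ale21]{Ale21} Y. Alexandr. Logarithmic Voronoi polytopes for discrete linear models. arXiv:2112.14384.
\bibitem[BB72]{BB72} R. E. Barlow and H. D. Brunk. The isotonic regression problem and its dual. \emph{J. Amer. Statist. Assoc.} 67, 1972.
\bibitem[CHKS06]{CHKS06} F. Catanese, S. Ho\c{s}ten, A. Khetan and B. Sturmfels. The maximum likelihood degree. \emph{Amer. J. Math.} 128, 2006.
\bibitem[DJW13]{DJW13} J. C. Duchi, M. I. Jordan and M. J. Wainwright. Local privacy and statistical minimax rates. \emph{FOCS}, 2013.
\bibitem[DMS21]{DMS21} E. Duarte, O. Marigliano and B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} 27, 2021.
\bibitem[EP20]{EP20} E. ElSalamouny and C. Palamidessi. Generalized iterative Bayesian update and applications to mechanisms for privacy protection. \emph{EuroS\&P}, 2020.
\bibitem[EPK14]{EPK14} \'U. Erlingsson, V. Pihur and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. \emph{CCS}, 2014.
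\bibitem[GRS09]{GRS09} A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{STOC}, 2009.
\bibitem[Huh14]{Huh14} J. Huh. Varieties with maximum likelihood degree one. \emph{J. Algebraic Statistics} 5, 2014.
\bibitem[KBR16]{KBR16} P. Kairouz, K. Bonawitz and D. Ramage. Discrete distribution estimation under local privacy. \emph{ICML}, 2016.
\bibitem[LHK24]{LHK24} Y. Liu, Q. Hu and L. Kong. Tuning-free estimation and inference of cumulative distribution function under local differential privacy. \emph{ICML}, 2024.
\bibitem[PEM+26]{PEM26} C. A. Pinz\'on, E. ElSalamouny, L. Massot, A. Miller, H. H. Arcolezi and C. Palamidessi. Estimating the true distribution of data collected with randomized response. arXiv:2601.08603, 2026.
\bibitem[PG21]{PG21} A. Pastore and M. Gastpar. Locally differentially-private randomized response for discrete distribution learning. \emph{J. Mach. Learn. Res.} 22, 2021.
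\bibitem[PX99]{PX99} P. M. Pardalos and G. Xue. Algorithms for a class of isotonic regression problems. \emph{Algorithmica} 23, 1999.
\bibitem[RWD88]{RWD88} T. Robertson, F. T. Wright and R. L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem[Var95]{Var95} A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. \emph{Compositio Math.} 97, 1995.
\bibitem[War65]{War65} S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.} 60, 1965.
\bibitem[WBLJ17]{WBLJ17} T. Wang, J. Blocki, N. Li and S. Jha. Locally differentially private protocols for frequency estimation. \emph{USENIX Security}, 2017.
\bibitem[YB18]{YB18} M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. \emph{IEEE Trans. Inform. Theory} 64, 2018.
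\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section{Proof and derivation of the formulas}\label{app:formulas}

The first lemma is the principle of generalized isotonic regression~\cite{BB72}, with signs allowed in the constraints.
The second records two standard facts~\cite{RWD88}.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $P$ be a polyhedron defined by inequalities of the forms $\pm v_i\le\mathrm{const}$ and $\pm v_i\pm v_j\le0$, and let $v^*\in P$.
Let $F$ be concave and differentiable at $v^*$, with
\[
\partial_iF(v^*)=w_i\,(d_i-v^*_i)\,h(|v^*_i|),
\]
where $w\ge0$ and $h>0$.
Then $v^*$ maximizes $F$ on $P$ if and only if it minimizes $\sum_iw_i(v_i-d_i)^2$ on $P$.
\end{lemma}
\begin{proof}
The two statements say, respectively, that $\nabla F(v^*)$ and $(w_i(d_i-v_i^*))_i$ are nonnegative combinations of the outer normals of the tight constraints.
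The coordinates in a tight constraint have equal absolute values.
So multiplying coordinate $i$ by $h(|v^*_i|)$ rescales each of these normals by a positive number.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $r$ be an isotonic regression of $d$ with weights $w$.
\begin{enumerate}
\item[(a)] On each level set of $r$, we have $\sum_i w_i(d_i-r_i)=0$.
\item[(b)] For $-\infty\le a\le b\le\infty$, the vector $\clip(r;a,b)$ solves the same problem with the additional constraints $a\le r_i\le b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A level set can be shifted slightly in either direction without violating a constraint.

(b) Let $v=\clip(r;a,b)$.
The vector $(w_i(d_i-r_i))_i$ is a nonnegative combination of outer normals of order constraints that are tight at $r$, and these stay tight at $v$.
The vector $(w_i(r_i-v_i))_i$ is a nonnegative combination of outer normals of bounds that are tight at $v$.
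Adding the two gives the optimality condition for $v$.
\end{proof}

\begin{theorem}\label{thm:formulas}
For the five families, Algorithm~\ref{alg} returns an MLE for every $\phi$, using $O(K\log K)$ operations after pooling.
For cycles and for forests with $\gamma>0$, the MLE is always unique.
For exceptional mechanisms, an MLE can be found in $O(1)$ operations after pooling.
\end{theorem}
\begin{proof}
In the first three families we use the variables $\rho_y=(\theta C)_y/\pi_y$ and the function
\[
F_c(\rho)=\sum_y(c\,\phi_y\log\rho_y-\pi_y\rho_y),
\qquad
\partial_yF_c=\pi_y\Bigl(\frac{c\,\phi_y}{\pi_y}-\rho_y\Bigr)\frac1{\rho_y}.
\]
Where $\sum_y\pi_y\rho_y=1$, it equals $c\,\ell_\phi$ plus a constant.

\emph{Forests.}
We have $\rho_y=1+\gamma\sum_{x:\,y\in D_x}\theta_x/\pi(D_x)$.
This inverts to the expression for $\theta$ in \eqref{eq:forest}, and it gives $\sum_y\pi_y\rho_y=1-\gamma+\gamma\sum_x\theta_x$.
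So $\Delta$ corresponds to the points of
\[
P=\{\rho:\ \gamma(\rho_x-\rho_{\pa(x)})\ge0\text{ for all }x\}
\]
with $\sum_y\pi_y\rho_y=1$.
By Lemmas~\ref{lem:transfer} and~\ref{lem:clip}(b), the vector $\rho$ in \eqref{eq:forest} maximizes $F_c$ on $P$ whenever it is positive.
It therefore gives an MLE if $c$ solves its equation.

If $\gamma>0$, then $\rho\ge1$, and $\sum_y\pi_y\rho_y$ grows continuously from $1-\gamma$ to $\infty$ with $c$.
So $c$ exists, and every MLE maximizes the same $F_c$ on $P$.
Strict concavity determines $\rho_y$ where $\phi_y>0$.
Where $\phi_y=0$ we must have $\rho_y=\rho_{\pa(y)}$, since otherwise lowering $\rho_y$ would increase $F_c$.
Hence the MLE is unique.

Now let $\gamma<0$, so that $\rho\le1$ on $P$.
If $\phi$ vanishes on $D_x$, then $e_x$ has $\rho_y=1$ on the support of $\phi$, so it is an MLE.
Otherwise $r>0$ by Lemma~\ref{lem:clip}(a), because the lowest level set of $r$ contains some $D_x$.
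Then $\sum_y\pi_y\rho_y$ grows from $0$ to $1-\gamma>1$, and $c$ exists.

\emph{Ramps.}
Here $\rho_y=1+(b-1)\sum_{x\le y}\theta_x$ for $y<K$.
Thus $\theta\ge0$ reads $1\le\rho_1\le\dots\le\rho_{K-1}\le b$.
Treat the probability of output $K$ as one more coordinate of $F_c$, with weight $1$ and no order constraint.
By the same two lemmas, $F_c$ is maximized by \eqref{eq:ramp} together with the value $c\phi_K$ for this coordinate.
If $\phi_K>0$, the total mass grows from $\sum_{y<K}\pi_y<1$ to $\infty$, so $c$ exists.
If $\phi_K=0$, then $e_1$ maximizes the probability of every observed output.

\emph{Cycles.}
Here $\rho_y=\sum_xb^{[y\ge x]}\theta_x/Z_x$, which inverts to the expression for $\theta$ in \eqref{eq:cycle}.
Extend $\rho$ to all integers by $\rho_{y+K}=b\rho_y$.
Then $\theta\ge0$ says that $\rho$ is nondecreasing, a condition that defines a cone.
Along each ray of this cone, $F_1$ is largest where $\sum_{y=1}^K\pi_y\rho_y=1$.
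Hence the vector $\rho>0$ of any MLE $\theta$ maximizes $F_1$ on the cone.

Choose $x$ with $\theta_x>0$, so that $\rho_{x-1}<\rho_x$.
Use the window $x,\dots,x+K-1$ as coordinates.
Summing over this window changes $F_1$ only by a constant.
The constraint that links consecutive windows is slack and can be dropped.
By Lemma~\ref{lem:transfer}, $\rho$ is the isotonic regression of $(\phi_y/\pi_y)$ on this window.
By scaling, the same holds on its translates by multiples of $K$.

Split $1,\dots,3K$ into a possibly empty suffix of a window, two full windows, and a prefix of a window.
On a path, the last value of an isotonic regression is the largest weighted average of a suffix of the data, and the first value is the smallest weighted average of a prefix~\cite{RWD88}.
So the regression of the first piece ends at a value at most $\rho_{x-1}$, and that of the last piece starts at a value at least $\rho_{x+2K}$.
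The four separate regressions thus concatenate to a nondecreasing vector, which must be $r$.
The two full windows cover $K+1,\dots,2K$, so $r_{K+y}=b\rho_y$ for $y\in[K]$.
Every MLE is therefore given by \eqref{eq:cycle}.

\emph{Thresholds.}
For a mechanism of the form \eqref{eq:binary}, use the coordinates $v_j=\theta\cdot u_j$.
Then $\partial\ell_\phi/\partial v_j=w_j(d_j-v_j)/(1-v_j^2)$.
In the threshold case $v_j=a+(b-a)\sum_{x\le j}\theta_x$, so $\Delta$ becomes $a\le v_1\le\dots\le v_{K-1}\le b$.
Lemmas~\ref{lem:transfer} and~\ref{lem:clip}(b) give \eqref{eq:threshold}.

\emph{Folded mechanisms.}
The definition of $u_j$ gives the expression for $\theta$ in \eqref{eq:folded}, so $\Delta$ becomes $-v_m\le v_1\le\dots\le v_{K-1}\le b$.
By Lemma~\ref{lem:transfer}, it suffices to minimize $\sum_jw_j(v_j-d_j)^2$ on this set.
For fixed $v_m\ge0$, Lemma~\ref{lem:clip}(b) shows that $v_i=\clip(r_i;-v_m,v_m)$ is optimal for $i<m$.
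By Lemma~\ref{lem:clip}(a), the objective then equals a constant plus
\[
\sum_{i<m}w_i\max(0,|r_i|-v_m)^2+\sum_{j\ge m}w_j(v_j-d_j)^2 .
\]
Now $\max(0,|r_i|-v_m)^2$ is the minimum of $(s_i-|r_i|)^2$ over $0\le s_i\le v_m$.
So the remaining problem is the regression that defines $s$, with the additional bounds $0$ and $b$.
Lemma~\ref{lem:clip}(b) gives \eqref{eq:folded}.

\emph{Cost.}
Each formula needs at most two isotonic regressions, on forests with at most $3K$ vertices.
The equation for $c$ is monotone and piecewise linear with at most $2K$ breakpoints.
One sort and one scan solve it.

\emph{Exceptional mechanisms.}
Take an MLE $\theta$ whose support $S$ is minimal, and suppose that $|S|\ge2$.
Then $\theta$ is a local maximum of $\ell_\phi$ on the affine hull of its face.
Moreover, $\ell_\phi$ is not constant along any line through $\theta$ in that hull, since following the line would give an MLE of smaller support.

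If $S$ is simplicial, the probabilities of its $|S|$ informative patterns vary freely near $\theta$, subject to a fixed sum.
Their observed frequencies are not all zero, and at $\theta$ the probabilities are proportional to these frequencies.
If $S$ is cubical, the reduced form on $S$ has the shape \eqref{eq:binary}, with affine coordinates $v_j$ (see (F2) in Section~\ref{app:class}).
All its weights $w_j$ are positive, and $v_j=d_j$ at $\theta$.
In both cases a linear system determines $\theta$.
We compute the at most 15 candidates, one for each support, and return one that lies in $\Delta$ and satisfies \eqref{eq:kkt}.
\end{proof}

\section{Proof of the classification}\label{app:class}

Let $C_S$ consist of the rows of $C$ in $S$, where $|S|\ge2$.
The \emph{total} of an informative pattern on $S$ is the sum of the columns of $C_S$ with that pattern.
The totals add up to a positive constant vector, and $C_S$ has rank $|S|$.
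So the totals span $\R^S$, and $n_S\ge|S|+1$.
This has three consequences.
\begin{enumerate}
\item[(F1)] If $S$ is simplicial, any $|S|$ of its $|S|+1$ patterns are linearly independent.
\item[(F2)] If $S$ is cubical, its informative patterns can be written as $\one\pm u_j$, where $\one,u_1,\dots,u_{|S|-1}$ is a basis.
Hence each has exactly one complement, and the totals of two complementary patterns add up to a constant vector.
A complementary pair determines its $u_j$ up to sign.
\item[(F3)] A simplicial pair $\{x,z\}$ is also cubical, and a pattern $a$ on it is determined by the sign of $a_x-a_z$.
\end{enumerate}

\subsection{A formula allows only one bounded region}

Let $E_S$ be the affine space of vectors $\theta\in\R^K$ supported in $S$ with $\sum_x\theta_x=1$.
Each informative pattern $a$ on $S$ defines a hyperplane $\theta\cdot a=0$ in $E_S$, and distinct patterns define distinct hyperplanes.
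These hyperplanes cut $E_S$ into open regions.
Let $Q_S$ be the region where $\theta C>0$.
It contains the face $\Delta\cap E_S$.
It is bounded, because $\theta\mapsto\theta C$ is injective and sends it to probability vectors.

\begin{lemma}\label{lem:region}
If $C$ has an MLE formula, then for every $S$ the only bounded region of $E_S$ is $Q_S$.
\end{lemma}
\begin{proof}
Extend $\ell_\phi$ to all regions as $\sum_y\phi_y\log|(\theta C)_y|$.
A point $\theta$ of a region is critical on $E_S$ exactly when $\partial_x\ell_\phi(\theta)=1$ for all $x\in S$.
Since $C\one=\one$, this says that $\phi=\Phi(\theta,w)$ for some $w\in\ker C_S$, where
\[
\Phi(\theta,w)_y=(\theta C)_y\,(1+w_y).
\]
This polynomial map sends $E_S\times\ker C_S$ into $H=\{\phi:\sum_y\phi_y=1\}$.

Let $\theta^*$ be uniform on $S$.
As $C$ has rank $K$, there is a $w^*$ with $(Cw^*)_x=0$ on $S$ and $(Cw^*)_x<0$ off $S$.
Scale $w^*$ down until $\phi^*=\Phi(\theta^*,w^*)$ is positive.
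Then $\theta^*$ satisfies \eqref{eq:kkt} for $\phi^*$, with strict inequality off $S$.
Being a unique maximizer over a compact set, $\hat\theta(\phi)$ is continuous on the positive part of $H$.
So its support is exactly $S$ on a neighborhood $W$ of $\phi^*$ in $H$.

Write the maps of Definition~\ref{def:formula} as $f_i/g_i$, with $f_i$ a vector of polynomials and $g_i$ a polynomial not identically zero on $H$.
The finitely many sets $\{\phi\in W:g_i(\phi)\hat\theta(\phi)=f_i(\phi)\}$ are closed in $W$, and together they contain its rational points.
They therefore cover $W$, and one of them contains a nonempty open set $W'$.
Call the corresponding map $f/g$.

The pairs $(\theta,w)\in Q_S\times\ker C_S$ with $\Phi(\theta,w)\in W'$ form a nonempty open set.
For each of them, $\theta=\hat\theta(\Phi(\theta,w))$, because strict concavity allows only one critical point in $Q_S$.
Thus the polynomial identity
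\[
g(\Phi(\theta,w))\,\theta=f(\Phi(\theta,w))
\]
holds on an open set, and hence on all of $E_S\times\ker C_S$.

Choose a positive $\phi\in H$ with $g(\phi)\ne0$.
By the identity, the only possible critical point of $\ell_\phi$ on $E_S$ is $f(\phi)/g(\phi)$.
But each bounded region contains a critical point, since $\ell_\phi\to-\infty$ at its boundary.
\end{proof}

A bounded region cut out by only some of the hyperplanes is divided by the others into bounded regions.
So Lemma~\ref{lem:region} implies:
\begin{equation}\label{eq:star}
\text{every bounded region cut out by some of the hyperplanes equals $Q_S$.}
\end{equation}

\begin{lemma}\label{lem:small}
If $C$ has an MLE formula, then every pair is simplicial, and every triple is simplicial or cubical.
\end{lemma}
\begin{proof}
For a pair, the hyperplanes are points on a line.
They bound exactly one interval, so there are two of them.

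For a triple $S$, the hyperplanes are lines in a plane.
If they have only two directions, then \eqref{eq:star} leaves exactly two lines in each direction, on opposite sides of $Q_S$.
In this case $S$ is cubical.

Suppose there are at least three directions.
Then three of the lines form a triangle.
Indeed, take three lines with distinct directions.
If they are concurrent, some other line misses their common point, because $Q_S$ is bounded, and it forms a triangle with two of them.
By \eqref{eq:star}, the triangle is $Q_S$.
If there is no fourth line, $S$ is simplicial.

A fourth line $\lambda$ cannot form a triangle with any two sides of $Q_S$.
For each two sides, it is therefore parallel to one of them or passes through their common vertex.
It follows that $\lambda$ is parallel to one side and passes through the opposite vertex $o$.
For a pair $S'\subset S$, the line $E_{S'}$ meets $Q_S$, and it meets the hyperplanes in only two points.
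These are the points where it leaves $Q_S$.
As $\lambda$ touches the closure of $Q_S$ only at $o$, the line $E_{S'}$ passes through $o$ or is parallel to $\lambda$.
Two of the three lines $E_{S'}$ are of the same kind, so they meet at $o$ or not at all.
This is impossible, since they meet at a vertex of $\Delta$, which lies in $Q_S$.
\end{proof}

For the rest of this section we assume the conclusion of Lemma~\ref{lem:small}.

\subsection{Simplicial triples}

For $x\in S$, an \emph{$x$-edge on $S$} is a pair of distinct patterns on $S$ that coincide on $S\sm x$.
Suitably scaled, its two ends differ only in coordinate $x$.
It therefore restricts to an $x$-edge on every subset that contains $x$ and at least one other input.
There is no $x$-edge if and only if $n_S=n_{S\sm x}$, and there is exactly one if and only if $n_S=n_{S\sm x}+1$.

\begin{lemma}\label{lem:edge}
Let $|S|\ge4$, and let $x,v\in S$ be distinct.
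If $S\sm v$ is simplicial, then $n_S\le n_{S\sm x}+1$.
\end{lemma}
\begin{proof}
Suppose that $\{a,b\}$ and $\{a',b'\}$ are distinct $x$-edges on $S$.
There is at most one $x$-edge on $S\sm v$, because $n_{S\sm v}=|S|$ and $n_{S\sm\{v,x\}}\ge|S|-1$.
So we may name the ends such that $a,a'$ coincide on $S\sm v$, and so do $b,b'$.
Scale all four vectors to agree on $S\sm\{x,v\}$.
Then
\[
a_x=a'_x\ne b_x=b'_x,\qquad a_v=b_v\ne a'_v=b'_v ,
\]
and consequently $a+b'=a'+b$.

For any other $z\in S$, the four patterns are distinct on $\{x,v,z\}$ and form two $x$-edges there.
This triple is therefore not simplicial, so it is cubical, with patterns $\one$, $\one\pm u_1$ and $\one\pm u_2$.
For $u_1$ and $u_2$ to cancel in $a+b'=a'+b$, each side must consist of a complementary pair with equal coefficients.
Thus $a+b'$ is constant on $\{x,v,z\}$.

As $z$ was arbitrary, $a+b'$ is constant on $S$.
On $S\sm v$, the patterns $a$ and $b'$ are distinct and have constant sum, so neither is constant.
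Together with $\one$ they are three dependent patterns, contrary to (F1).
\end{proof}

\begin{lemma}\label{lem:simplicial}
If all triples are simplicial, then the reduced form is a forest, cycle or ramp mechanism.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:edge} and induction, every set of at least two inputs is simplicial.
Replace $C$ by its reduced form, which is $K\times K$.
If $K=2$, it is the forest without edges with $\pi=(C_{21},C_{12})$.
So let $K\ge3$.

Add the column $\one$ with index $0$.
For each $x$ there is exactly one $x$-edge on $[K]$, which gives a graph with $K$ edges on the $K+1$ columns.
The ratio of the two entries across edge $x$ has a common value $\kappa_x$ in all rows other than $x$, and a different value in row $x$.

In every row, the ratios around a cycle multiply to $1$.
If a cycle contained edge $x$ and omitted edge $z$, the products for rows $x$ and $z$ would differ in exactly one factor, which is impossible.
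So the graph is a tree, or a cycle of length $K$ plus an isolated vertex.

If it is a tree, root it at $0$ and give the label $x$ to the lower end of edge $x$.
Take ratios as child over parent, and let $\pi_y$ be the product of the $\kappa_x$ on the path from $0$ to $y$.
Then $C_{xy}=\pi_y$ off $D_x$ and $C_{xy}=t_x\pi_y$ on $D_x$, for some $t_x\ne1$.
The row sum gives $(t_x-1)\pi(D_x)=1-\sum_y\pi_y$.
This is a forest mechanism.

Otherwise, write the cycle as $y_0,y_1,\dots,y_K=y_0$, and label the inputs so that edge $x$ leads from $y_{x-1}$ to $y_x$.
Take ratios in this direction, and put $\pi_i=\kappa_1\cdots\kappa_i$ and $b=1/\pi_K$.
In row $x$, the ratio across edge $x$ must be $b\kappa_x$.
Hence $b\ne1$, and reversing the direction if necessary gives $b>1$.
We obtain
\[
C_{x,y_i}=C_{x,y_0}\;\pi_i\,b^{[i\ge x]}\qquad(1\le i\le K).
\]
If the isolated vertex is $0$, this is a cycle mechanism.
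If $0$ lies on the cycle, we choose $y_0=0$ and obtain a ramp mechanism.
\end{proof}

\subsection{Cubical triples}

\begin{lemma}\label{lem:cubeform}
Let $K\ge3$.
If $[K]$ and all sets of $K-1$ inputs are cubical, then the reduced form is a threshold or folded mechanism.
\end{lemma}
\begin{proof}
By (F2), the reduced form has the shape \eqref{eq:binary}, and the $v_j=\theta\cdot u_j$ are affine coordinates on $E_{[K]}$.
Deleting an input $x$ reduces the number of complementary pairs.
By (F2) again, either some $u_j$ is constant off $x$, or $u_i=\pm u_j$ off $x$ for some $i\ne j$.
So the function $\theta_x$ is a nonzero multiple of $v_j-\mathrm{const}$ or of $v_i\pm v_j$.
Represent it by a half-edge at $j$ in the first case, and by an edge $ij$ in the second.
This defines a multigraph on $K-1$ vertices, with $h$ half-edges and $K-h$ edges.

Each $v_j$ occurs in some $\theta_x$.
It then occurs in at least two, since it cancels in $\sum_x\theta_x=1$.
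Counting incidences gives $2K-h\ge2(K-1)$, so $h\le2$.
Also $h\ge1$, since otherwise all $\theta_x$ would vanish at $v=0$.
The graph is connected: the sum of the $\theta_x$ over a component is constant, and no nonempty proper subsum is constant on $E_{[K]}$.
We may change the sign of any $v_j$ by exchanging the two answers to question $j$.

If $h=2$, the graph is a path with a half-edge at each end.
After relabeling and changing signs, $\theta_1,\dots,\theta_K$ are multiples of
\[
v_1-a,\quad v_2-v_1,\quad\dots,\quad v_{K-1}-v_{K-2},\quad b-v_{K-1}.
\]
The identity $\sum_x\theta_x=1$ forces all multipliers to equal $1/(b-a)$.
Changing all signs if necessary gives $a<b$, as in \eqref{eq:threshold}.

If $h=1$, the graph has exactly one cycle, and any leaf must carry the half-edge.
So it consists of a cycle $1,\dots,m$ with $m\ge2$ and a possibly trivial path $m,\dots,K-1$ ending in the half-edge.
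After relabeling and changing signs, $\theta_1,\dots,\theta_K$ are multiples of
\[
v_1\pm v_m,\quad v_2-v_1,\quad\dots,\quad v_{K-1}-v_{K-2},\quad b-v_{K-1}.
\]
The first sign is $+$, because $\theta_1,\dots,\theta_m$ are linearly independent.
Now $\sum_x\theta_x=1$ forces the first $m$ multipliers to be $1/(2b)$ and the others to be $1/b$.
Changing all signs if necessary gives $b>0$, as in \eqref{eq:folded}.

In both cases these relations determine $u_j(x)$, which is the value of $v_j$ at $e_x$.
Positivity of $C$ gives the remaining bounds on $a$ and $b$.
\end{proof}

\begin{lemma}\label{lem:allcubical}
If $|S|\ge3$ and all triples in $S$ are cubical, then $S$ is cubical.
\end{lemma}
\begin{proof}
We first normalize the patterns.
Take an informative pattern on $S$ and a pair on which it is not constant.
There is a unique scaling $\one+u$ of the pattern for which $\one-u$ represents the other informative pattern on that pair.
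Two such pairs with a common element give the same scaling, because the pattern has a complement on their union.
These pairs are the edges of a complete multipartite graph, which is connected.
So $u$ does not depend on the pair.

Let $U_S$ be the set of all vectors $\pm u$ obtained in this way.
For $S'\subset S$, the non-constant restrictions of the members of $U_S$ form $U_{S'}$.

Call $u\in U_S$ \emph{flexible} if, for every $x\in S$, some member of $U_S$ or some constant vector differs from $u$ exactly in coordinate $x$.
Non-constant restrictions of flexible vectors are flexible.
By Lemma~\ref{lem:cubeform} applied to a triple $T$, the set $U_T$ is, up to the order of the coordinates,
\[
\{\pm(b,a,a),\ \pm(b,b,a)\}\text{ with }a\ne b,\quad\text{or}\quad\{\pm(b,-b,0),\ \pm(b,b,0)\}\text{ with }b\neq0 .
\]
Flexibility fails in the third coordinate of $(b,a,a)$, in the first of $(b,b,a)$, and in the third of $(b,-b,0)$.
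So on each triple, a flexible vector is constant or has one zero and two equal nonzero entries.
It follows that a flexible vector on $S$ has exactly one zero, and that all its other entries are equal.

We claim that $\one$, together with one vector from each pair $\pm u$ in $U_S$, is a linearly independent family.
This holds for triples.
Let $|S|\ge4$, and assume the claim for smaller sets.
Suppose there is a nontrivial relation, and let $\Lambda\subseteq U_S$ consist of the vectors that occur in it and their negatives.
Restrict the relation to $S\sm x$.
By independence there, each $u\in\Lambda$ is constant off $x$ or agrees off $x$ with another member of $\Lambda$.
Thus all members of $\Lambda$ are flexible.

Take one of them, say $u=(0,t,t,\dots,t)$ with $t\ne0$.
It is not constant off its second coordinate, so $\Lambda$ contains some $(0,t',t,\dots,t)$ with $t'\ne t$.
That vector is not flexible, and this contradiction proves the claim.

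Since the patterns span $\R^S$, there are exactly $|S|-1$ pairs $\pm u$.
Each $u$ must cancel in the sum of the totals, so both $\one+u$ and $\one-u$ are patterns.
\end{proof}

\subsection{Triples of both kinds}

\begin{lemma}\label{lem:four}
If $C$ has an MLE formula, then every set of four inputs that contains a simplicial triple is simplicial.
\end{lemma}
\begin{proof}
Let $S=\{1,2,3,4\}$, with $T=\{1,2,3\}$ simplicial.
Lemma~\ref{lem:edge} gives $n_S\le n_{S\sm x}+1$ for $x\in T$.
If $S$ is not simplicial, then $n_S=6$ and the three triples $S\sm x$, $x\in T$, are cubical.
For each $x\in T$ there is then exactly one $x$-edge on $S$, and it restricts to the only $x$-edge on $T$.

Let $O,A,B,D$ be the patterns on $T$, where $O$ is constant.
Let $k_O,k_A,k_B,k_D\ge1$ count the patterns on $S$ above them, that is, restricting to them.
These counts add up to $6$.
On the cubical triple $S\sm x$, taking complements exchanges the patterns above the two informative patterns on $T\sm x$.
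Hence, up to permuting $A,B,D$,
\[
\text{an edge }OA\text{ forces }k_B=k_D,\qquad\text{an edge }AB\text{ forces }k_A+k_B-1=k_D .
\]
There are three distinct edges on $T$, whereas $(k_A,k_B,k_D)=(2,1,1)$ or $(3,1,1)$ would allow only $OA$.
Up to symmetry, two cases remain.

\emph{Case $(k_A,k_B,k_D)=(1,2,2)$.}
The edges on $T$ must be $OA$, $AB$ and $AD$.
Label the inputs so that they are the $1$-, $2$- and $3$-edge.
Let $a$; $b,b'$; $d,d'$ be the totals on $S$ above $A$; $B$; $D$, named so that the $2$-edge on $S$ is $\{a,b\}$.

The vectors $b',d,d'$ remain totals on $S\sm1$ and on $S\sm2$.
On each of these triples, the complement of $b'$ is $d$ or $d'$, and by (F2) the two vectors have constant sum.
If the complement is the same on both triples, this sum is constant on $S$.
Then $O,B,D$ are dependent, contrary to (F1).
If the complements differ, then $d-d'$ is constant on $\{3,4\}$, so $d$ and $d'$ have the same pattern there by (F3).
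This is impossible too, because $\{d,d'\}$ is a $4$-edge.

\emph{Case $(k_A,k_B,k_D)=(1,1,1)$.}
Let $a,b,d$ be the totals on $S$ above $A,B,D$.
They restrict to the totals on $T$, so $s=a+b+d$ is constant on $T$.
By (F3), the three patterns above $O$ can be named $h^-,\one,h^+$, according to the sign of $h_4-h_1$.

We claim that $s$ is proportional to one of these three.
Suppose that $s$ is not constant.
The only combinations of $a,b,d$ that are constant on $T$ are the multiples of $s$, so $\one,a,b,d$ are independent.
Thus $\theta\cdot a$, $\theta\cdot b$ and $\theta\cdot d$ are affine coordinates on $E_S$.
The vectors $h^\pm$ are combinations of $\one$ and $s$, so their planes have equations $\theta\cdot s=t^\pm$ with $t^+\ne t^-$.
Each nonzero $t^\pm$ gives a plane that bounds a tetrahedron with the three coordinate planes.
By \eqref{eq:star} there cannot be two such tetrahedra.
So $t^+=0$ or $t^-=0$, which proves the claim.

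The span of $a,b,d$ has dimension three and contains positive vectors, so it misses $e_x$ for some $x\in T$.
The $x$-edge on $S$ cannot have both ends in this span.
Nor can both ends lie above $O$.
So it joins, say, $a$ to some $h\in\{h^-,\one,h^+\}$ that is not proportional to $s$.

On $S\sm x$, the vectors $b$ and $d$ are complementary totals, so $s-a=b+d$ is constant there.
Also $a$ is a positive multiple of $h$ there.
For $z\in T\sm x$, the differences $s_4-s_z$ and $h_4-h_z$ therefore have the same sign.
By the claim, $s$ is proportional to $h$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:five}
If $C$ has an MLE formula, $K\ge5$ and some triple is simplicial, then all triples are simplicial.
\end{lemma}
\begin{proof}
Let $S$ be a set of five inputs that contains a simplicial triple $S\sm\{x,v\}$.
By Lemma~\ref{lem:four}, both $S\sm x$ and $S\sm v$ are simplicial.
Lemma~\ref{lem:edge} then gives $n_S=6$.

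A four-element subset of $S$ without a simplicial triple would have seven patterns by Lemma~\ref{lem:allcubical}, more than $S$ has.
So by Lemma~\ref{lem:four}, every four-element subset has five patterns.
Hence there is a $z$-edge on $S$ for each $z\in S$, and it restricts to every four-element subset containing $z$.
Each triple in $S$ thus has at most four patterns, so it is simplicial.

Finally, any triple of inputs can be reached from any other by exchanging one input at a time, and two consecutive triples lie in a common set of five inputs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (a).
By Lemma~\ref{lem:small}, all pairs are simplicial and every triple is simplicial or cubical.
This gives (d) if $K\le3$, and Lemma~\ref{lem:five} gives (d) if $K\ge5$.
If $K=4$, then either (d) holds or, by Lemma~\ref{lem:four}, the mechanism is exceptional.

For every $K$, condition (d) implies (b).
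This is Lemma~\ref{lem:simplicial} if all triples are simplicial, and it follows from Lemmas~\ref{lem:allcubical} and~\ref{lem:cubeform} otherwise.
Theorem~\ref{thm:formulas} shows that (b) implies (c).
Together with strict concavity for $\phi>0$, it also proves the statements about Algorithm~\ref{alg} and uniqueness.

An algorithm as in (c) has finitely many computation paths, each of which evaluates a rational map.
So (c) implies (a).
\hfill$\square$

\section{Theoretical use of the classification}\label{app:sym}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
RR is a forest mechanism, so it has a formula.
Conversely, let a symmetric mechanism have one.
By Lemma~\ref{lem:small} and symmetry, there is a $t>1$ such that the informative patterns on every pair are $(t,1)$ and $(1,t)$.
Any two unequal entries of a column then have ratio $t^{\pm1}$.
So each informative pattern on $[K]$ has the form $\one+(t-1)\one_A$ for a nonempty proper set $A$.
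If $A$ occurs, then so does every set of the same size.

A size at most $K-2$ produces all three singletons on a triple, and a size at least $2$ produces all three two-element sets.
A triple has at most four informative patterns, so these cannot both happen.
Hence all the sets have size $1$, or all have size $K-1$.
The reduced form thus has columns $\pi_y(\one+(t'-1)e_y)$, $y\in[K]$, with $t'=t$ or $t'=1/t$.
Its row sums are equal, so all $\pi_y$ are equal, and it is RR.
\end{proof}

\end{document}
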